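# State Complexity of Fixed-Rate Shaping Codes for Finite-State Channels with Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shaping code lowers the average cost of the symbols written to a channel. For an i.i.d. source and a noiseless finite-state channel, the minimum average cost at a given rate is known. We determine how fast it can be approached by lossless $N$-state encoders that keep the rate fixed at every step. We assume that the channel graph is irreducible and cost-diverse, that the source alphabet fits strictly within the unconstrained capacity, and that the optimal Markov chain has a finite cost parameter. Let $j\ge2$ be the order of the first cumulant of self-information at which the source differs from this chain. We prove that the least excess cost is $(\ln N)^{-\gamma_j}$, up to a power of $\ln\ln N$, where
$$\gamma_j=2+(j-2)2^j=2,\ 10,\ 34,\ 98,\ \ldots$$
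On every such channel, each exponent occurs for a suitable source and rate. A uniform source always has the worst exponent, 2. Thus the separation of compression from shaping, which preserves the minimum cost, does not extend to the state complexity of fixed-rate codes.

## I. Introduction

When channel symbols have different costs, redundancy can be spent on making the expensive ones rare. This is the purpose of shaping in power-limited transmission, flash memory and DNA synthesis. Liu, Li, Huang and Siegel [1], extending [2], found the minimum average cost for an i.i.d. source on a noiseless finite-state channel at a given expansion factor. They also proved a separation theorem: one may compress first and then shape a uniform source. Their codes have variable length, so the rate is met only on average. A device with a fixed clock must meet it at every step, with finite memory. We ask how much memory this takes.

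The channel model goes back to Shannon [3], and the optimal Markov chain under an average cost constraint was found in [4], [5]. Without costs, state splitting gives a finite-state encoder at every rational rate up to capacity [6], [7]. Finite-state shaping encoders were constructed by Khayrallah and Neuhoff [8] and by Soriaga and Siegel [9]. Later work treats streaming enumerative shaping [10] and block distribution matching with memory [11]. Li, Chen and Asoodeh [12] study the achievable rates of fixed-length, zero-error coding of nonuniform sources under a cost constraint. To our knowledge, the number of states needed for a nonuniform source has not been determined.

Several ideas from other areas bear on this question. Parry [13] and Schmidt [14] showed that the variance of information, and then its whole cumulant generating function, are invariants of finitary isomorphisms with finite expected code length; see also [15]. Equal varentropies remove the second-order loss in block conversion of distributions [16], an effect called resonance in [17]. Inverse-square laws for controlled buffers appear in [18], [19], and we borrow threshold control from that literature. Our buffer, like that of asymmetric numeral systems [20], is decoded backward.

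In this paper, we find the state complexity for every i.i.d. source on an irreducible cost-diverse graph, under the two nondegeneracy conditions (C1) and (C2) below. The fewest states $N$ that bring the cost within a small $\varepsilon$ of the minimum satisfy
$$c\,\varepsilon^{-1/\gamma_j}\le\ln N\le C\,\varepsilon^{-1/\gamma_j}\ln^2(1/\varepsilon).$$
Here $j$ is the order of the first mismatched information cumulant. Matching the varentropy alone therefore lowers $\ln N$ from about $\varepsilon^{-1/2}$ to at most about $\varepsilon^{-1/10}$. We also prove a version that is uniform over compact sets of nonuniform sources, and so covers approximate matching. We do not remove the factor $\ln^2(1/\varepsilon)$.

Section II describes the channel. Section III defines the codes and the order $j$. Section IV states the main theorems and proves the lower bound. Section V constructs the codes and returns to separation. All logarithms are natural.

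## II. Noiseless Finite-State Costly Channel

Let $\mathcal H=(\mathcal V,\mathcal E)$ be an irreducible finite directed graph, with parallel edges allowed and edge costs $w(e)\ge0$. The cost $w(y)$ of a path $y$ is the sum of its edge costs. We assume that $\mathcal H$ is *cost-diverse*: some two paths with the same length and endpoints have different costs.

### A. Minimum average cost

For real $S$, form the matrix whose $(v,v')$ entry is the sum of $e^{-Sw(e)}$ over the edges from $v$ to $v'$. Let $\lambda(S)$ be its Perron root and $\rho(S)$ its right Perron vector, normalized to sum to one. Both are analytic in $S$. The maxentropic chain with parameter $S$, started at $v$, gives a path $y$ of length $b$ ending at $v'$ the probability
$$e^{-Sw(y)}\lambda(S)^{-b}\rho_{v'}(S)/\rho_v(S).\tag{1}$$
Its average cost is $W(S)=-(\ln\lambda)'(S)$, and its entropy rate is $\ln\lambda(S)+SW(S)$. The asymptotic variance of its cost is $(\ln\lambda)''(S)$, which is positive by cost-diversity. Hence the entropy rate decreases strictly on $S\ge0$.

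The source is i.i.d. on a finite alphabet $\mathcal X$, with positive probabilities $p$ and entropy $H$. We encode $a$ source symbols into $b$ edges, so the expansion factor is $f=b/a$. We call the source *admissible* if

- **(C1)** $|\mathcal X|^a<\lambda(0)^b$;
- **(C2)** $H/f=\ln\lambda(S)+SW(S)$ for some $S\in(0,\infty)$.

If the inequality in (C1) is reversed, counting paths shows that no lossless finite-state encoder exists. Given (C1), condition (C2) excludes only sources whose entropy can be carried on the cycles of least mean cost. From now on $S$ is the value in (C2). The minimum average cost is then $A_{\min}=W(S)$ [1].

### B. Tilted path distributions

Below, $y$ denotes a path of length $b$ from $v$ to $v'$. Let $P_\omega(y)$ be the probability (1) with $S$ replaced by $(1-\omega)S$, and put
$$s(y)=\partial_\omega\ln P_\omega(y)\big|_{\omega=0}.$$
The cumulant generating functions of self-information, per step, are
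$$\Lambda_X(\theta)=a\ln\sum_{x\in\mathcal X}p(x)^{1-\theta},\qquad 
\Lambda_Y(\theta)=b\ln\frac{\lambda((1-\theta)S)}{\lambda(S)^{1-\theta}}.$$
Both vanish at $0$, and by (C2) both have derivative $aH$ there. For a function $F$, write $\bar F(\theta)=F(\theta)-F(0)-\theta F'(0)$.

**Lemma 1.** *Let $r_v(\omega)=\ln\rho_v((1-\omega)S)$ and $c_v(\theta,\omega)=\theta\,(r_v(0)+r_v'(0))+\bar r_v(\omega)$. Then $\sum_yP_0(y)s(y)=0$ at each vertex, and*
$$s(y)=S\,(w(y)-bA_{\min})+r_{v'}'(0)-r_v'(0),\tag{2}$$
$$\ln P_\omega(y)-(1-\theta)\ln P_0(y)=(\omega-\theta)s(y)-\theta aH-\bar\Lambda_Y(\omega)+c_{v'}(\theta,\omega)-c_v(\theta,\omega).\tag{3}$$

*Proof.* Differentiating $\sum_yP_\omega(y)=1$ gives the first claim, and differentiating the logarithm of (1) gives (2). From (1), (2) and (C2),
$$\ln P_\omega(y)-\ln P_0(y)=\omega s(y)-\bar\Lambda_Y(\omega)+\bar r_{v'}(\omega)-\bar r_v(\omega),$$
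$$\ln P_0(y)=-aH-s(y)+(r_{v'}+r_{v'}')(0)-(r_v+r_v')(0).$$
Add $\theta$ times the second equation to the first. ∎

## III. Fixed-Rate Finite-State Codes

### A. Encoders

A *rate $a:b$ encoder* has a finite set of states, one of which is initial. Each state is attached to a vertex of $\mathcal H$. At step $t$ the encoder reads a word $X_t\in\mathcal X^a$, moves to a new state, and writes a path $Y_t$ of length $b$ from the old vertex to the new one. The new state and the path are functions of the old state and $X_t$.

The encoder is *lossless* if, for every $t$, the output $Y^t=Y_1\cdots Y_t$ and the current state together determine $X^t$ (see [7]). Its average cost is
$$A=\limsup_{t\to\infty}\frac{\mathbb E\,w(Y^t)}{tb}.$$
Let $\varepsilon(N)$ be the infimum of $A-A_{\min}$ over lossless rate $a:b$ encoders with at most $N$ states. For a word $x\in\mathcal X^a$, we write $p(x)$ for its probability and $I(x)=-\ln p(x)$.

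**Lemma 2.** *For each $k$ there is a constant $C_k$ such that a lossless rate $ka:kb$ encoder with $N$ states yields a lossless rate $a:b$ encoder with at most $C_kN$ states and the same average cost.*

*Proof.* Collect $k$ input words while writing out the path produced from the previous $k$ words. Begin with any path of length $kb$ that ends at the initial vertex. The new state consists of the old state, the collected input and the unwritten output, so losslessness is preserved. ∎

### B. The order of a source

Put
$$\Delta(\theta)=\Lambda_X(\theta)-\Lambda_Y(\theta)=\sum_{n\ge2}\Delta_n\theta^n .$$
Thus $n!\,\Delta_n$ is the difference between the $n$th information cumulants of the source and of the optimal chain, per step. In particular,
$$2\Delta_2=a\operatorname{Var}(-\ln p(X))-bS^2(\ln\lambda)''(S).$$
The function $\Delta$ is analytic on the real line, and $\Delta(1)<0$ by (C1). Hence some $\Delta_n$ is nonzero. The *order* of the source is
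$$j=\min\{n:\Delta_n\ne0\}.$$
A uniform source has zero varentropy, so its order is 2.

**Example 1.** Take a one-vertex channel with six edges of cost 3 and eight of cost 5. Let the source have one letter of probability $1/4$ and twelve of probability $1/16$, and let $a=b=1$. Then $S=\ln2$ and $A_{\min}=3.5$.

In bits, the source information equals 2 or 4 with probabilities $1/4$ and $3/4$. The channel information equals 3 or 5 with probabilities $3/4$ and $1/4$. The means and variances agree and the third cumulants do not, so $j=3$.

More generally, for $0\le i\le j$ take $\binom ji2^i$ letters of probability $2^{-(j-1+i)}$. Give those with $j-i$ even to the channel, at cost $j-1+i$, and the others to the source. The channel has one more letter than the source. Since $\sum_i(-1)^i\binom jii^n$ vanishes for $n<j$ but not for $n=j$, the order is $j$. The case $j=2$ is Meshalkin's pair [21], and related families appear in [15].

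## IV. Optimal Shaping Codes with $N$ States

Recall that $\gamma_n=2+(n-2)2^n$.

**Theorem 3.** *Consider an irreducible cost-diverse channel and an admissible source of order $j$. There are constants $c,C>0$ such that, for all large $N$,*
$$\frac{c}{(\ln N)^{\gamma_j}}\le\varepsilon(N)\le C\left(\frac{(\ln\ln N)^2}{\ln N}\right)^{\gamma_j}.$$

We prove a stronger, uniform statement. Fix the channel, the alphabet and the rate. Let $\mathcal K$ be either a compact set of nonuniform admissible distributions, or the uniform distribution alone if it is admissible. The $\Delta_n$ are continuous in $p$, so by compactness the orders on $\mathcal K$ are bounded by some $J$. Moreover, $\max_{n\le J}|\Delta_n|$ is bounded away from zero on $\mathcal K$. Define
$$\Gamma(h)=\max_{2\le n\le J}|\Delta_n|^{2^n}h^{\gamma_n}.$$

**Theorem 4.** *There are constants $c,C,N_0>0$ such that, for all $p\in\mathcal K$ and $N\ge N_0$,*
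$$c\,\Gamma\!\left(\frac1{\ln N}\right)\le\varepsilon(N)\le C\,\Gamma\!\left(\frac{(\ln\ln N)^2}{\ln N}\right).$$

Theorem 3 is the case $\mathcal K=\{p\}$, $J=j$.

**Remark 1.** Exact matching is not needed for a gain. If $\Delta_3$ stays away from zero, then up to powers of $\ln\ln N$ the excess cost is
$$\Delta_2^4(\ln N)^{-2}+(\ln N)^{-10}.$$

From now on, $c$, $C$ and $O(\cdot)$ denote constants that may change from line to line. They depend only on the channel, the alphabet, the rate, $\mathcal K$ and $J$. The following lemma gives the lower bound in Theorem 4.

**Lemma 5.** *Let $N\ge3$. Every lossless $N$-state encoder satisfies*
$$A-A_{\min}\ge c\,|\Delta_n|^{2^n}(\ln N)^{-\gamma_n},\qquad 2\le n\le J.$$

*Proof.* Put $L=\ln N$. Let $v_t$ be the last vertex of $Y^t$, let $Q_t$ be the conditional law of $Y_{t+1}$ given $Y^t$, and let $d_t=D(Q_t\|P_0)$, with $P_0$ taken at $v_t$. Write $\mathbb E_t$ for expectation given $Y^t$. For a sequence of random variables $U(t)$, define the seminorm
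$$\|U\|=\Big(\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,U(t)^2\Big)^{1/2}.$$

At most $N$ inputs are consistent with any output, so the entropy of $Y^T$ lies between $TaH-L$ and $TaH$. By (1), (C2) and the chain rule,
$$\eta^2:=\|\sqrt d\,\|^2=bS(A-A_{\min}).\tag{4}$$
Put $\delta=\eta L$. If $\delta>1$, the claim follows because the $\Delta_n$ are bounded and $\gamma_n\ge2$. So assume $\delta\le1$.

*The posterior information.* Let $z_t=-\ln\Pr(X^t\mid Y^t)$ and $F_t(\theta)=\mathbb E_t\,e^{\theta z_t}$. The posterior has at most $N$ atoms, so $F_t(1/L)\le N^{1/L}=e$. Since $z_t\ge0$, the $n$th Taylor coefficient of $F_t$ lies in $[0,eL^n]$.

The output is a function of the input, so
$$z_t+I(X_{t+1})=z_{t+1}-\ln Q_t(Y_{t+1}).$$
As $X_{t+1}$ is independent of $X^t$, this gives
$$\mathbb E_t\big[Q_t(Y_{t+1})^{-\theta}F_{t+1}(\theta)\big]=e^{\Lambda_X(\theta)}F_t(\theta).$$
Set
$$G_t(\theta)=F_t(\theta)e^{-c_{v_t}(\theta,\theta)},\qquad 
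K_t(\theta)=\frac{P_\theta(Y_{t+1})}{Q_t(Y_{t+1})^{\theta}P_0(Y_{t+1})^{1-\theta}}.$$
By (3) with $\omega=\theta$, the previous identity becomes
$$\mathbb E_t[K_tG_{t+1}]=e^{\Delta}G_t.\tag{5}$$

Let $m_n(t)$, $K_{t,n}$ and $B_n$ be the Taylor coefficients of $G_t$, $K_t$ and $e^\Delta$. Then $m_0=K_{t,0}=B_0=1$, $B_1=0$ and $|m_n|\le CL^n$. Each $K_{t,n}$ is a polynomial in $\ln Q_t(Y_{t+1})$ with bounded coefficients, so $\mathbb E_tK_{t,n}^2\le C$.

For $n\ge1$, put $k_n(t)=\mathbb E_tK_{t,n}$. As a function of $Q_t$, this is bounded on the simplex and smooth near the positive vector $P_0$. It vanishes at $Q_t=P_0$, because $\sum_yP_\theta(y)=1$. By Pinsker's inequality, $|k_n(t)|\le C\sqrt{d_t}$.

*Drift and noise.* Write
$$m_n(t+1)=m_n(t)+U_n(t)+V_n(t),$$
where $U_n(t)$ is a function of $Y^t$ and $\mathbb E_tV_n(t)=0$. Then
$$\mathbb E\,m_n(t+1)^2\ge\mathbb E\big[m_n(t)^2+2m_n(t)U_n(t)+V_n(t)^2\big].$$
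Averaging over $t$ gives
$$\|V_n\|^2\le CL^n\|U_n\|.\tag{6}$$

The coefficient of $\theta^n$ in (5) reads $U_n=B_n+Z_n$, where
$$Z_n=\sum_{i=2}^{n-1}B_im_{n-i}-\sum_{i=1}^nk_im_{n-i}-\sum_{i=1}^{n-1}\big(k_iU_{n-i}+\mathbb E_t[K_{t,i}V_{n-i}]\big).$$
Since $m_n$ is bounded, the time average of $\mathbb E\,U_n(t)$ tends to zero. Hence $|B_n|\le\|Z_n\|$ and $\|U_n\|\le2\|Z_n\|$. By Cauchy–Schwarz,
$$|B_n|+\|U_n\|\le C\Big(\sum_{i=2}^{n-1}|B_i|L^{n-i}+\delta L^{n-2}+\sum_{i=1}^{n-1}\big(\|U_i\|+\|V_i\|\big)\Big).\tag{7}$$

*Induction.* We claim that, for $1\le n\le J$,
$$|B_n|+\|U_n\|\le CL^{n-2}\delta^{2^{1-n}},\qquad \|V_n\|\le CL^{n-1}\delta^{2^{-n}}.$$
Suppose this holds for smaller indices. Since $\delta\le1\le L$, every term on the right of (7) is at most $CL^{n-2}\delta^{2^{1-n}}$. This proves the first bound, and (6) gives the second.

Finally, $\Delta_n$ is a fixed linear combination of products $B_{i_1}\cdots B_{i_r}$ with $i_1+\cdots+i_r=n$. Thus $|\Delta_n|\le CL^{n-2}\delta^{2^{1-n}}$. Raise this to the power $2^n$ and use (4). ∎

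**Remark 2.** The proof uses only that the encoder is deterministic and causal, and that at most $N$ inputs are consistent with each output. It therefore also applies to encoders with unlimited memory whose decoding delay is $d$ steps, with $N=|\mathcal X|^{ad}$.

## V. Optimal Shaping Code Design

The lower bound suggests a design. A mismatch at order $j$ forces noise into the $(j-1)$st moment of $z_t$. Confining that moment requires a drift, which requires noise in the moment below it, and so on down to the mean. Only the drift of the mean has to be paid for in cost. We first build this chain of controls and then realize it with finitely many states.

By Lemma 2, we may replace $(a,b)$ by a fixed multiple. This leaves $S$ unchanged and multiplies $\Delta$ by a constant. By (C1), irreducibility and cost-diversity, we may then assume that every vertex $v$ has the following properties.

- At least $2|\mathcal X|^a$ paths of length $b$ leave $v$.
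- Two of these paths have the same endpoint and different costs. By (2), it follows that $\sigma_v^2:=\sum_yP_0(y)s(y)^2>0$.

Let $h>0$ be a small parameter, and set
$$M=2\gamma_J+4,\qquad T=\lceil h^{-\gamma_J-2}\rceil,\qquad R=\lceil2M\ln(1/h)\rceil.$$
Choose $C_0\ge1$ bounding $|\Delta_2|,\ldots,|\Delta_J|$ on $\mathcal K$, and put
$$\delta=\max_{2\le n\le J}\big(|\Delta_n|h^{n-2}/C_0\big)^{2^{n-1}},\qquad \nu_n=\min\{1,\ h^{1-n}\delta^{2^{-n}}\}\quad(n\ge0).$$
The sequence $\nu_n$ is nondecreasing, and
$$h^n\nu_n^2\le\nu_{n-1}\ \ (n\ge1),\qquad |\Delta_n|\le C\nu_{n-1}\ \ (2\le n\le M+1),\qquad ch^{\gamma_J}\le\nu_0^2\le\Gamma(h).\tag{8}$$
The middle inequality follows from the definition of $\delta$ when $n\le J$. It implies $\nu_{J-1}\ge c$, which gives the inequality for $n>J$.

### A. Controlling the cumulants

Suppose first that $p$ is nonuniform. Near zero we can write $\bar\Lambda_X=\chi_X^2$ and $\bar\Lambda_Y=\chi_Y^2$, with $\chi_X,\chi_Y$ analytic and of positive derivative. Put $\omega_0=\chi_Y^{-1}\circ\chi_X$. If $p$ is uniform, put $\omega_0=0$. In both cases,
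$$\bar\Lambda_Y(\omega_0(\theta))=\bar\Lambda_X(\theta),\qquad \big|[\theta^n](\omega_0(\theta)-\theta)\big|\le C\nu_n\quad(1\le n\le M),\tag{9}$$
where $[\theta^n]$ extracts a Taylor coefficient.

To see the bound for nonuniform $p$, note that $[\theta^n]\omega_0$ is a smooth function of the coefficients of $\bar\Lambda_X$ and $\bar\Lambda_Y$ through order $n+1$. It equals $[\theta^n]\theta$ when those coefficients agree, so (8) applies. For uniform $p$, we have $\Delta_2\neq0$ and hence $\nu_1\ge c$.

Abbreviate $c_v(\theta)=c_v(\theta,\omega_0(\theta))$.

**Lemma 6.** *Let $h$ be small, let $v$ be a vertex, and let $\iota\in\{-1,0,1\}^M$. If $p$ is uniform, assume that $\iota_n=0$ for $n\ge2$. There are a distribution $Q\ge c$ on the paths of length $b$ from $v$, and real polynomials $\varphi_y(\theta)=\sum_{n=1}^M\varphi_{y,n}\theta^n$, with the following properties.*

*(a) $\sum_yQ(y)\varphi_{y,n}=-\iota_nh^n\nu_n^2$ and $|\varphi_{y,n}|\le C\nu_n$.*

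*(b) $\sum_yQ(y)s(y)=-\sum_yQ(y)\varphi_{y,1}+O(\nu_0^2)$.*

*(c) For complex $|\theta|\le c$,*
$$\sum_yQ(y)^{1-\theta}e^{c_{v'}(\theta)+\varphi_y(\theta)}=e^{\Lambda_X(\theta)+c_v(\theta)}+O(|\theta|^{M+1}).$$

*If $p$ is uniform, then also $\varphi_{y,n}=0$ for $n\ge2$.*

*Proof.* Take a real polynomial $\alpha(\theta)=\sum_{n<M}\alpha_n\theta^n$ with small coefficients. Put $Q=P_{\alpha_0}$ and
$$\Phi_y(\theta)=\Lambda_X(\theta)+\ln P_{\omega_0(\theta)+\alpha(\theta)}(y)-(1-\theta)\ln Q(y)-c_{v'}(\theta)+c_v(\theta).$$
This is analytic and bounded on a fixed disc, and $\Phi_y(0)=0$. Since $\sum_yP_\omega(y)=1$, identity (c) holds without error if $\varphi_y$ is replaced by $\Phi_y$. Let $\varphi_y$ be the Taylor polynomial of $\Phi_y$ of degree $M$. Then (c) follows.

By (3) and (9),
$$\Phi_y=(\omega_0-\theta)s(y)+\ln\frac{P_{\omega_0+\alpha}(y)}{P_{\omega_0}(y)}-(1-\theta)\ln\frac{P_{\alpha_0}(y)}{P_0(y)}.\tag{10}$$
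Let $\mu_n(\alpha)=\sum_yQ(y)\varphi_{y,n}$, so that $\mu_n(0)=0$. The coefficient $\varphi_{y,n}$ depends only on $\alpha_0,\ldots,\alpha_n$. It involves $\alpha_n$ only through the term $\alpha_n\,\partial_\omega\ln P_\omega(y)|_{\omega=\alpha_0}$, whose $Q$-mean is zero. Thus $\mu_n$ depends only on $\alpha_0,\ldots,\alpha_{n-1}$.

From (10),
$$\mu_1=D(Q\|P_0)-\sum_yQ(y)s(y),\tag{11}$$
so $\partial\mu_1/\partial\alpha_0=-\sigma_v^2$ at $\alpha=0$. We also have
$$\sum_yP_0(y)\,\partial_\omega\ln P_\omega(y)=-\sigma_v^2\omega+O(\omega^2).$$
Hence, for $n\ge2$, the derivative $\partial\mu_n/\partial\alpha_{n-1}$ at $\alpha=0$ equals $-\sigma_v^2\omega_0'(0)$.

If $p$ is nonuniform, the map $\alpha\mapsto(\mu_1,\ldots,\mu_M)$ is therefore triangular, with a nonsingular Jacobian at zero. The targets $-\iota_nh^n\nu_n^2$ have size at most $h$, so the inverse function theorem gives an $\alpha$ that attains them. The inverse map is also triangular. By (8),
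$$|\alpha_n|\le C\max_{i\le n+1}h^i\nu_i^2\le C\nu_n.$$
If $p$ is uniform, take $\alpha$ constant. Then (10) is a multiple of $\theta$, and we solve only the equation for $\mu_1$. Again $|\alpha_0|\le C\nu_0$.

The last two terms of (10) vanish at $\alpha=0$. So (9) and the bounds on $\alpha_n$ give $|\varphi_{y,n}|\le C\nu_n$. Finally, (b) follows from (11) and $D(Q\|P_0)=O(\alpha_0^2)$. ∎

Fix one choice of $Q$ and $(\varphi_y)$ for each pair $(v,\iota)$. A *node* is a pair $(v,u)$, where $u(\theta)=\sum_{n=1}^Mu_n\theta^n$. The *reference process* starts at a node $(v_0,0)$. At $(v,u)$ it uses the signs $\iota_n=\operatorname{sgn}u_n$, draws $y$ from $Q$, and moves to $(v',u+\varphi_y)$. The current node is a function of $v_0$ and the paths drawn so far. Write $\mathbf Q$ for the law of these paths.

**Lemma 7.** *There is a constant $c_1\in(0,1]$ for which the following holds. Put $\ell=R/(c_1h)$, and call a node* good *if $|u_n|\le\ell^n$ for all $n$. At each time $t\le T$, the reference process is at a good node with probability $1-O(h^M)$. Moreover,*
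$$\mathbb E_{\mathbf Q}\,w(Y^T)\le TbA_{\min}+O(T\nu_0^2).$$

*Proof.* Put $\kappa=c_1h^n$. By Lemma 6(a) and Taylor's theorem, the conditional expected increment of $\cosh\kappa u_n$ is at most
$$-\kappa h^n\nu_n^2\,|\sinh\kappa u_n|+C\kappa^2\nu_n^2\cosh\kappa u_n.$$
If $Cc_1\le1$, this is at most 1, because $\cosh x-|\sinh x|\le1$. Hence $\mathbb E_{\mathbf Q}\cosh\kappa u_n(t)\le1+t$. Since $\kappa\ell^n\ge R$, Markov's inequality gives
$$\mathbf Q(|u_n(t)|>\ell^n)\le2(1+T)e^{-R}=O(h^M).$$

Jensen's inequality gives
$$\mathbb E_{\mathbf Q}|u_1(T)|\le(c_1h)^{-1}\ln(2+2T)=O(h^{-2}).$$
Summing (2) and Lemma 6(b) over the $T$ steps yields
$$S\big(\mathbb E_{\mathbf Q}w(Y^T)-TbA_{\min}\big)=-\mathbb E_{\mathbf Q}u_1(T)+O(1+T\nu_0^2).$$
The result follows because $T\nu_0^2\ge ch^{-2}$ by (8). ∎

### B. Buffer profiles

We next attach to each node a density, which will serve as the distribution of posterior information. Set
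$$\sigma=64\ell\sqrt R,\qquad L=\sigma\sqrt R=O\big(h^{-1}\ln^2(1/h)\big).$$
For small $h$ we have $L\le h^{-2}$.

Consider a node that is good or is one step from a good node. It satisfies $|u_n|\le2\ell^n$. Expand
$$\Psi_{v,u}(\theta)=e^{u(\theta)+c_v(\theta)}=\sum_{n\ge0}\psi_n\theta^n.$$
Let $g_0$ be the centered Gaussian density of variance $\sigma^2$, and define
$$g_{v,u}(z)=\sum_{n=0}^R(-1)^n\psi_n\,g_0^{(n)}(z).$$

**Lemma 8.** *For small $h$, the following hold.*

*(a) The function $g=g_{v,u}$ satisfies $0\le g\le1$ on $[-L,L]$ and $|g|=O(h^M)$ elsewhere. Also $|g'|\le C$ and $\int_{-L}^Lg=1+O(h^M)$.*

*(b) At a good node, uniformly in $z$,*
$$\sum_{x\in\mathcal X^a}p(x)\,g_{v,u}(z-I(x))=\sum_yQ(y)\,g_{v',u+\varphi_y}(z+\ln Q(y))+O(h^M).$$

*Proof.* On the disc $|\theta|\le1/(4\ell)$ we have $|u(\theta)|\le2/3$ and $|c_v(\theta)|\le1/3$. Cauchy's estimate gives $|\psi_n|\le e(4\ell)^n$, and $\psi_0=1$.

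In terms of Hermite polynomials,
$$g(z)=g_0(z)\sum_{n\le R}\psi_n\sigma^{-n}\mathrm{He}_n(z/\sigma).$$
The formula $\mathrm{He}_n(x)=\mathbb E(x+iZ)^n$, with $Z$ standard normal, gives $|\mathrm{He}_n(x)|\le(|x|+\sqrt n)^n$. For $|z|\le L$, the $n$th term of the sum therefore has size at most $e\,8^{-n}$. Hence $g_0/2\le g\le2g_0$ on $[-L,L]$.

For $x\ge\sqrt R$, put $\Omega(x)=e^{-x^2/2}(x/\sqrt R)^R$. The function $\ln\Omega$ has derivative zero at $\sqrt R$ and second derivative at most $-1$. Thus
$$\Omega(x)\le e^{-R/2}e^{-(x-\sqrt R)^2/2},\qquad e^{-R/2}\le h^M.\tag{12}$$
For $|z|>L$, the Hermite bound gives $|g(z)|\le C\sigma^{-1}\Omega(|z|/\sigma)$. Since $\int_{\mathbb R}g=1$, this proves (a), except for the bound on $g'$.

The Fourier transform of $g$ is
$$\hat g(\xi)=\int e^{i\xi z}g(z)\,dz=e^{-\sigma^2\xi^2/2}\sum_{n\le R}\psi_n(i\xi)^n.$$
For $|\xi|\le1/(8\ell)$, it equals $e^{-\sigma^2\xi^2/2}\big(\Psi_{v,u}(i\xi)+O(2^{-R})\big)$. For larger $|\xi|$, it has size at most $C\Omega(\sigma|\xi|)$. By (12), $\int|\xi\hat g|\le C$, so $|g'|\le C$.

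Now compare the Fourier transforms of the two sums in (b). For $|\xi|\le1/(8\ell)$, multiply Lemma 6(c) by $e^{u(\theta)}$ and put $\theta=i\xi$. This shows that the transforms differ by $O(\ell^{-M-1}+2^{-R})=O(h^M)$. Outside this interval, each has absolute integral $O(h^M)$ by (12). Fourier inversion gives (b). ∎

### C. The encoder

**Lemma 9.** *For small $h$, there is a lossless encoder with $e^{O(L)}$ states and average cost at most $A_{\min}+O(\nu_0^2)$.*

*Proof.* Put $\tau=h^M$. Let $\tilde I(x)$ and $\tilde I_Q(y)$ be $I(x)$ and $-\ln Q(y)$ rounded up to multiples of $\tau$.

*Cells.* Consider a node at which $g_{v,u}$ is defined. For each $z\in\tau\mathbb Z\cap[-L,L]$, create
$$\lfloor\tau e^{z+2L}g_{v,u}(z)\rfloor$$
cells of *level* $z$. The *weight* of any object of level $z$ is $e^{-z-2L}$. By Lemma 8(a), for every $z\in\tau\mathbb Z$ the cells of level $z$ have total weight $\tau(g_{v,u}(z)+O(h^M))$. All the cells at the node have total weight $1+O(h^{M-2})$.

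*Matching.* At a good node $(v,u)$, consider two kinds of pairs.

- An *input pair* is a cell at this node together with a word $x\in\mathcal X^a$. Its level is the cell's level plus $\tilde I(x)$.
- An *output pair* is a path $y$ together with a cell at $(v',u+\varphi_y)$. Its level is the cell's level plus $\tilde I_Q(y)$.

By Lemma 8, the input pairs and the output pairs of any one level have total weights that differ by $O(\tau h^M)$. At each level, match as many input pairs as possible to distinct output pairs. There are $O(L/\tau)$ levels, so the unmatched input pairs have total weight $O(h^{M-2})$.

*Operation.* The encoder works in periods. Each period has $T$ main steps followed by a closing phase. It starts at the node $(v_0,0)$, where $v_0$ is the current vertex, in a cell $\beta(v_0)$ to be chosen below.

In a *normal* step, the current node is good and the current cell and input word form a matched pair. The encoder writes the path of the corresponding output pair and moves to its node and cell. The *record* consists of the number of normal steps taken in this period, the current node and the current cell.

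Each $u$ that occurs is a sum of at most $T$ polynomials from a list of bounded size. So there are $T^{O(1)}$ possible nodes and $e^{O(L)}$ possible records. Fix a binary description of the records, of length $n_1=O(L)$.

At each vertex, fix an injection of $\mathcal X^a\times\{0,1\}$ into the outgoing paths of length $b$. If a normal step is impossible, we say that the period *fails*. The encoder then freezes the record, and uses these injections with the bit 0 for this and all remaining main steps.

Whether or not the period fails, the closing phase has $n_1$ steps. Each uses the injections to write the current input word and one bit of the record. The state consists of the record, a clock and the current vertex. There are $e^{O(L)}$ states.

*Losslessness.* For a completed period, the record can be read from the closing phase. For an incomplete period, it is part of the state. The record tells us which steps were normal, and all other steps are decoded through the injections. The output determines the nodes visited in the normal steps. Starting from the recorded cell, we invert the matchings backward and recover the remaining input words.

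*Cost.* For the moment, choose the starting cell at random, with probability proportional to its weight. Suppose that a normal step takes cell $\beta$ and word $x$ to path $y$ and cell $\beta'$. Matched pairs have equal levels, so
$$\operatorname{wt}(\beta)\,p(x)\le e^\tau Q(y)\operatorname{wt}(\beta').$$
Given $y^t$ and $\beta$, at most one starting cell and input lead to them by $t$ normal steps. Since $\tau T=O(h^{\gamma_J})$, for $t\le T$ we obtain
$$\Pr(t\text{ normal steps with output }y^t\text{ and final cell }\beta)\le(1+O(h^{\gamma_J}))\,\mathbf Q(y^t)\operatorname{wt}(\beta).\tag{13}$$

By (13) and Lemma 7, failure at a given step because the node is not good has probability $O(h^M)$. By (13) and the bound on unmatched weight, failure at that step because the pair is unmatched has probability $O(h^{M-2})$. The period therefore fails with probability
$$O(Th^{M-2})=O(h^{\gamma_J}).$$

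Sum (13) over $\beta$ at $t=T$. The expected cost of the main steps is at most
$$(1+O(h^{\gamma_J}))\,\mathbb E_{\mathbf Q}w(Y^T)+O(Th^{\gamma_J})\le TbA_{\min}+O(T\nu_0^2),$$
by Lemma 7 and (8). Some fixed starting cell does at least as well as the random one, and we take it as $\beta(v_0)$. The closing phase costs $O(L)=O(T\nu_0^2)$. These bounds hold for every $v_0$, so they apply to every period. ∎

*Proof of Theorem 4.* The lower bound is Lemma 5. For the upper bound, take $h=C'(\ln\ln N)^2/\ln N$ with $C'$ a large constant. The encoder of Lemma 9 then has at most $N$ states, even after Lemma 2 is applied. By (8), its excess cost is $O(\Gamma(h))$. Finally, $\Gamma(C'x)\le(C')^{\gamma_J}\Gamma(x)$. ∎

**Remark 3.** Each period can be decoded from its own output. The encoder therefore has decoding delay $(\ln N)^{O(1)}$.

### D. Separation

The separation theorem of [1] replaces the source by a uniform one with the same entropy per channel edge. This leaves $S$ and $A_{\min}$ unchanged. It can, however, change the exponent.

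**Theorem 10.** *Fix an irreducible cost-diverse channel.*

*(a) For every admissible uniform source, a lossless fixed-rate encoder with excess cost at most $\varepsilon$ needs $\exp(c\,\varepsilon^{-1/2})$ states, for small $\varepsilon$.*

*(b) For every $S>0$ and $j\ge2$, there are a rate $1:b$ and an admissible source of order $j$ with parameter $S$. For this source and small $\varepsilon$, it suffices to use $\exp\big(C\varepsilon^{-1/\gamma_j}\ln^2(1/\varepsilon)\big)$ states.*

*The constants depend on the channel, the source and the rate.*

*Proof.* By Theorem 3, it remains only to construct the source in (b). Let $\kappa_n$ be the information cumulants per edge of the maxentropic chain with parameter $S$. Then $\kappa_1<\ln\lambda(0)$ and $\kappa_2>0$. We seek a source whose information cumulants are $b\kappa_n$ for $n<j$, and $b\kappa_j+1$ at order $j$.

Standardize the information by subtracting $b\kappa_1$ and dividing by $\sqrt{b\kappa_2}$. As $b\to\infty$, the required moments of orders $0,\ldots,j$ tend to those of the standard normal law.

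Gauss–Hermite quadrature gives distinct points $x_0,\ldots,x_j$ and positive weights $\pi_0^*,\ldots,\pi_j^*$ with these normal moments. Put
$$n_i=\big\lceil\exp\big(b\kappa_1+\sqrt{b\kappa_2}\,x_i\big)\big\rceil.$$
For $\pi$ near $\pi^*$, give $n_i$ letters the probability $\pi_i/n_i$ each. Their standardized information is $x_i+O(b^{-1/2})$, and its derivatives in $\pi$ are $O(b^{-1/2})$.

The map from $\pi$ to the standardized moments of orders $0,\ldots,j$ therefore converges, together with its first derivatives, to an invertible Vandermonde map. For large $b$, the inverse function theorem gives a $\pi$ with exactly the required moments, including total mass one. The first cumulant gives (C2). The alphabet has $e^{b\kappa_1+O(\sqrt b)}$ letters, which gives (C1). ∎

**Example 2.** On the channel of Example 1, the 13-letter source at rate $1:1$ has excess cost $(\ln N)^{-10+o(1)}$. Ideal compression turns it into 3.5 uniform bits per edge. Uniform bits at rate $7:2$ are admissible and have the same $A_{\min}=3.5$, but their excess cost is at least $c(\ln N)^{-2}$. For small $\varepsilon$, the fixed-rate shaping stage for the compressed data needs far more states than a complete encoder for the original data.

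## References

[1] Y. Liu, Y. Li, P. Huang, and P. H. Siegel, "Rate-constrained shaping codes for finite-state channels with cost," arXiv:2205.03731, 2022.

[2] Y. Liu, P. Huang, A. W. Bergman, and P. H. Siegel, "Rate-constrained shaping codes for structured sources," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[3] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[4] R. J. McEliece and E. R. Rodemich, "A maximum entropy Markov chain," in *Proc. Conf. Inf. Sci. Syst.*, 1983.

[5] J. Justesen and T. Høholdt, "Maxentropic Markov chains," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[6] R. Adler, D. Coppersmith, and M. Hassner, "Algorithms for sliding block codes," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[7] B. H. Marcus, R. M. Roth, and P. H. Siegel, *An Introduction to Coding for Constrained Systems*, 5th ed., lecture notes, 2001.

[8] A. S. Khayrallah and D. L. Neuhoff, "Coding for channels with cost constraints," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

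[9] J. B. Soriaga and P. H. Siegel, "On the design of finite-state shaping encoders for partial-response channels," in *Proc. Inf. Theory Appl. Workshop*, 2006.

[10] Y. C. Gültekin, F. M. J. Willems, and A. Alvarado, "Band-ESS: Streaming enumerative coding with applications to probabilistic shaping," arXiv:2208.07111, 2022.

[11] F. Diedolo and G. Kramer, "Divergence-minimizing distribution matching for parallel channels and channels with memory," arXiv:2609.34779, 2026.

[12] C. T. Li, J. Chen, and S. Asoodeh, "Lossless source coding with marginal distribution constraint," arXiv:2611.07156, 2026.

[13] W. Parry, "Finitary isomorphisms with finite expected code lengths," *Bull. London Math. Soc.*, vol. 11, 1979.

[14] K. Schmidt, "Invariants for finitary isomorphisms with finite expected code lengths," *Invent. Math.*, vol. 76, 1984.

[15] N. Harvey and Y. Peres, "An invariant of finitary codes with finite expected square root coding length," *Ergodic Theory Dynam. Systems*, vol. 31, 2011.

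[16] W. Kumagai and M. Hayashi, "Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] K. Korzekwa, C. T. Chubb, and M. Tomamichel, "Avoiding irreversibility: Engineering resonant conversions of quantum resources," *Phys. Rev. Lett.*, vol. 122, 2019.

[18] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[19] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[20] J. Duda, "Asymmetric numeral systems: Entropy coding combining speed of Huffman coding with compression rate of arithmetic coding," arXiv:1311.2540, 2013.

[21] L. D. Meshalkin, "A case of isomorphism of Bernoulli schemes," *Dokl. Akad. Nauk SSSR*, vol. 128, 1959.
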